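# The Exact Tradeoff between Consistency and Robustness in Byzantine Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Huber loss aggregator of Zhao, Yu and Wan tolerates an unknown fraction $\epsilon$ of Byzantine clients, but its threshold is set from the noise level $\sigma$ and the heterogeneity level $\sigma_\mu$. We determine how much of this knowledge is necessary. Suppose that an aggregator must be consistent, when there is no attack, at all levels up to given bounds. We find its smallest possible bias under attack, up to an absolute constant, and draw three consequences. Firstly, with $n$ samples per client, $\sigma$ can be overestimated by a factor of $\sqrt n$ at only logarithmic cost, while an overestimate of $\sigma_\mu$ is paid for in full. Secondly, without a bound on $\sigma$, the median is optimal despite its bias. Thirdly, with known levels, we obtain the minimax rate of the non-i.i.d model, including its logarithmic factors. It exceeds the usual benchmark even under arbitrarily small heterogeneity.

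## 1 Introduction

In federated learning, a server estimates the gradient of a global risk from the local averages sent by $m$ clients. Each client holds $n$ samples, so there are $N=mn$ samples in total. A fraction $\epsilon$ of the clients may be Byzantine and send arbitrary vectors. For noise level $\sigma$ in dimension $d$, the usual benchmark is the lower bound $\sigma(\epsilon/\sqrt n+\sqrt{d/N})$ of Yin et al. [2].

Existing aggregators approach this benchmark in different ways. The median needs no tuning, but it has a bias of about $\sigma/n$ even without attack. The trimmed mean removes this bias if it is told $\epsilon$. Zhao, Yu and Wan [1] minimize a Huber loss, which is nearly optimal in $\epsilon$ without being told $\epsilon$. They also treat clients whose means fluctuate at a level $\sigma_\mu$. Their threshold balances two goals: consistency when all clients are honest, and robustness when some are not. However, it depends on $\sigma$ and $\sigma_\mu$, and a conservative threshold inflates the error bound proportionally.

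In this paper, we find the best possible balance between these two goals over all aggregators. Suppose that the server only knows bounds $\bar\sigma\ge\sigma$ and $\bar\sigma_\mu\ge\sigma_\mu$. Let $s=\sigma/\sqrt n+\sigma_\mu$ be the true scale of an honest message. Among aggregators that are consistent up to these bounds, the smallest bias under attack is of order

$$
\epsilon\left(s\sqrt{\ln\Big(e+\frac\gamma\epsilon\Big)}+\frac{\bar\sigma}{n}\ln\frac n\epsilon+\bar\sigma_\mu\ln\frac1\epsilon\right).\tag{1}
$$

Here $\gamma\le1$, defined in (5), measures how asymmetric an honest message can be. Thus the server can learn the scale $\sigma/\sqrt n$ of a message, but it must be told the much smaller scale $\sigma/n$ of one sample's contribution to it.

Our contributions are the following:

- The lower bound (1). Its first term comes from a construction in which clients of different variances hide a shift of the mean by slight skewness.
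- A matching aggregator, based on an inequality that bounds the bias of clipping by an observable quantity.
- The price of an unknown noise level for i.i.d data, and a lower bound for every radial convex loss.
- The minimax rate of the non-i.i.d model of [1] with balanced data.

Section 2 states the problem and defines the aggregator. Sections 3 and 4 treat i.i.d and non-i.i.d data. Section 5 applies the results to training, Section 6 discusses related work, and Section 7 concludes. All proofs are in the appendix.

## 2 The Proposed Method

Fix a model parameter $\mathbf w$, and let $\theta=\nabla F(\mathbf w)\in\mathbb R^d$ be the gradient of the global risk. Let $Z_{ij}$ be the gradient at the $j$-th sample of client $i$, and let $G_i=\frac1n\sum_jZ_{ij}$. An *$\epsilon$-attack* inspects the data, selects at most $\epsilon m$ clients, and replaces their vectors $G_i$. The server receives $X_1,\dots,X_m$. An *aggregator* is any function $g$ of these vectors, possibly randomized.

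As in [1], a random vector $U$ is *$\sigma$-sub-exponential* if $\mathbb Ee^{\lambda v^TU}\le e^{\sigma^2\lambda^2/2}$ for all unit vectors $v$ and all $|\lambda|\le1/\sigma$.

**Assumption 1** (the class $\mathcal P_{\rm iid}(\sigma)$). The $Z_{ij}$ are i.i.d, and $Z_{ij}-\theta$ is $\sigma$-sub-exponential.

**Assumption 2** (the class $\mathcal P(\sigma,\sigma_\mu)$). The clients draw i.i.d random distributions $P_i$ with means $\mu_i$. Client $i$ then draws $n$ independent samples from $P_i$.

(a) $\mu_i-\theta$ is $\sigma_\mu$-sub-exponential.

(b) Given $P_i$, the vector $Z_{ij}-\mu_i$ is $\sigma$-sub-exponential.

Assumption 4 of [1] is the case in which $P_i$ is determined by $\mu_i$. Our lower bounds also hold under this restriction whenever $\sigma_\mu>0$.

For a class $\mathcal P$, let $\operatorname{Err}(g;\mathcal P,\epsilon)$ be the smallest $r$ such that $\Pr(\|g-\theta\|>r)\le\delta$ for every instance in $\mathcal P$ and every $\epsilon$-attack.

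**Notations.** Throughout, $\epsilon\le1/4$, $\delta\le\min\{0.1,\,1/\ln(eN)\}$, $\sigma\le\bar\sigma$ and $\sigma_\mu\le\bar\sigma_\mu$, with $\bar\sigma+\bar\sigma_\mu>0$. We write

$$
p=d+\ln\frac1\delta,\qquad \zeta=\frac pm,\qquad \tau=\frac{\bar\sigma}n,\qquad \nu=\bar\sigma_\mu,\qquad \kappa(t)=\tau\ln\Big(e+\frac{n\tau^2}{t^2}\Big).
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $c,C$ denote such constants. We fix a symmetric $1/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le2\cdot5^d$, so that $\|x\|\le2\max_{v\in\mathcal V}v^Tx$.

We use two aggregators. The first is the directional median, which has no parameters:

$$
g_{\rm med}\in\arg\min_u\ \max_{v\in\mathcal V}\big|\operatorname{median}_i(v^TX_i)-v^Tu\big|.
$$

The second checks the Huber estimating equation at many thresholds at once. Fix an odd $C^3$ function $\psi$ with $0\le\psi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Then $\psi_T(y)=T\psi(y/T)$ is the derivative of a smoothed Huber loss, and $|\psi_T|\le2T$. For a small absolute constant $c_0$, define

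$$
H(T,q)=\kappa(T)\,q+\nu q\ln\Big(e+\frac1q\Big)+T\big(ne^{-c_0T/\tau}+e^{-c_0T/\nu}\big),\tag{2}
$$

extended by continuity when $q$, $\tau$ or $\nu$ is zero. Lemma 3 shows that clipping at $T$ causes bias at most $CH(T,q)$, where $q$ is the probability of a deviation above $T/16$. The server can estimate $q$ from the messages.

Let $\mathcal T=\{2^j(\tau+\nu):j\in\mathbb Z,\ 0\le j\le2\log_2N\}$. For $u\in\mathbb R^d$, $v\in\mathcal V$ and $T\in\mathcal T$, put $r_i=v^T(X_i-u)$ and

$$
M_1=\frac1m\sum_i\psi_T(r_i),\qquad M_2=\frac1m\sum_i\psi_T(r_i)^2,\qquad Q=\frac1m\sum_i\mathbf 1\{|r_i|>T/16\}.
$$

Call $u$ *$\alpha$-plausible* if, for all $v\in\mathcal V$ and $T\in\mathcal T$,

$$
|M_1|\le C_1\Big(\alpha T+H(T,Q+\alpha)+\sqrt{\zeta M_2}\Big).\tag{3}
$$

Consider the levels $\alpha_0,\alpha_0/2,\alpha_0/4,\dots$ that are at least $\zeta$. The aggregator $g_H$ returns a plausible point at the smallest level that has one. If there is no such level, it returns $g_{\rm med}$. The absolute constants $C_1$ and $\alpha_0$ are fixed in Appendix E. Note that $g_H$ does not use $\epsilon$, $\sigma$ or $\sigma_\mu$.

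## 3 Theoretical Analysis for I.I.D Case

### 3.1 Unknown Noise Level

Suppose that $\sigma$ is known up to a factor $K\in[1,\infty]$. Let $\Lambda(K)$ be the infimum of all $\Lambda$ for which a single aggregator satisfies

$$
\operatorname{Err}(g;\mathcal P_{\rm iid}(\sigma),\epsilon)\le\Lambda\,\sigma\Big(\frac\epsilon{\sqrt n}+\sqrt{\frac pN}\Big)\quad\text{for all finite }\sigma\in[1,K]\text{ and all }\epsilon\in[0,1/4].
$$

**Theorem 1.** *Let $p\le N$.*

*(1) For every aggregator and every $\epsilon>0$,*

$$
\operatorname{Err}(g;\mathcal P_{\rm iid}(\sigma),\epsilon)+\operatorname{Err}(g;\mathcal P_{\rm iid}(\bar\sigma),0)\ge\frac{\epsilon\bar\sigma}{20n}\ln\frac{10n}\epsilon .
$$

*(2) The median satisfies*

$$
\operatorname{Err}(g_{\rm med};\mathcal P_{\rm iid}(\sigma),\epsilon)\lesssim\sigma\Big(\frac\epsilon{\sqrt n}+\sqrt{\frac pN}+\frac{\ln(en)}n\Big).
$$

*(3) With $K'=\min\{K,\sqrt{m/p}\}$,*

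$$
1+\frac{K'\ln(en)}{\sqrt n}\lesssim\Lambda(K)\lesssim\Big(1+\frac{K'}{\sqrt n}\Big)\ln(eN).\tag{4}
$$

*If $K\ge\sqrt{m/p}$, the median attains the left side up to a constant.*

With many clients, (4) has a transition at $K\approx\sqrt n$. Below it, uncertainty about $\sigma$ costs at most a logarithm, and above it the cost grows linearly. By comparison, the bound of [1] with a threshold set for the largest possible $\sigma$ loses the whole factor $K$.

The case $K=\infty$ also explains the comparison made in [1], where the median is suboptimal when $m$ is large relative to $n$. The median is optimal among aggregators that are told neither $\epsilon$ nor $\sigma$.

### 3.2 General Convex Losses

Even when everything is known, no choice of threshold, and no other radial convex loss, reaches the rate $\epsilon/\sqrt n$.

**Theorem 2.** *Let $\ell$ be convex, nondecreasing and nonconstant on $[0,\infty)$. It may depend on $\epsilon,\sigma,n,m$ and $d$. Let $g_\ell$ minimize $\sum_i\ell(\|u-X_i\|)$ over $u$. If $m\ge C/\epsilon^2$, then*

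$$
\operatorname{Err}(g_\ell;\mathcal P_{\rm iid}(\sigma),\epsilon)\gtrsim\frac{\sigma\epsilon}{\sqrt n}\sqrt{\ln\Big(e+\frac1{\epsilon\sqrt n}\Big)}+\frac{\sigma\epsilon}n\ln\frac1\epsilon .
$$

## 4 Theoretical Analysis for Non-I.I.D Case

Recall that $s=\sigma/\sqrt n+\sigma_\mu$. Define

$$
\gamma=\min\Big\{1,\frac{\kappa(s)+\nu}s\Big\},\tag{5}
$$

$$
T_0(\alpha)=\tau\ln\Big(e+\frac n\alpha\Big)+\nu\ln\Big(e+\frac1\alpha\Big),\qquad T_*(\alpha)=T_0(\alpha)+s\sqrt{\ln\Big(e+\frac\gamma\alpha\Big)}.
$$

We set $\gamma=1$ if $s=0$, and $\epsilon T_*(\epsilon)=0$ if $\epsilon=0$. The next two theorems are our main results.

**Theorem 3.** *For every aggregator,*

$$
\operatorname{Err}(g;\mathcal P(\sigma,\sigma_\mu),\epsilon)+\operatorname{Err}(g;\mathcal P(\bar\sigma,\bar\sigma_\mu),0)\gtrsim\epsilon T_*(\epsilon).
$$

**Theorem 4.** *Simultaneously for all $\sigma\le\bar\sigma$, $\sigma_\mu\le\bar\sigma_\mu$ and $\epsilon\le1/4$,*

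$$
\operatorname{Err}(g_H;\mathcal P(\sigma,\sigma_\mu),\epsilon)\lesssim\epsilon T_*(\epsilon)+s\sqrt\zeta+\zeta T_0(\zeta).
$$

*For each instance, the bound holds for all attacks on a single event of probability at least $1-\delta$.*

The last two terms vanish as $\zeta=p/m\to0$. Hence $g_H$ is consistent on the whole class $\mathcal P(\bar\sigma,\bar\sigma_\mu)$ when there is no attack. By Theorem 3, every aggregator with this property has limiting bias at least of order $\epsilon T_*(\epsilon)$. This proves (1).

The two bounds $\bar\sigma$ and $\bar\sigma_\mu$ play different roles, since only the first is divided by $n$. The proof shows that a consistent aggregator pays $\epsilon\bar\sigma_\mu\ln(1/\epsilon)$ even when the data are in fact i.i.d. Zhao et al. observe that methods designed for strong heterogeneity do not recover i.i.d rates. For consistent aggregators that are not told $\epsilon$, this is unavoidable.

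Taking the bounds equal to the true levels gives the minimax rate.

**Corollary 1.** *Let $b=\sigma/n+\sigma_\mu>0$ and $p\le ms^2/b^2$. Then*

$$
\inf_g\operatorname{Err}(g;\mathcal P(\sigma,\sigma_\mu),\epsilon)\asymp\epsilon s\sqrt{\ln\Big(e+\frac b{s\epsilon}\Big)}+\epsilon b\ln\frac1\epsilon+s\sqrt{\frac pm}.
$$

*The lower bound applies to aggregators that know $\epsilon$, and the upper bound is attained without knowing it.*

For balanced data, this shows how far Theorem 3 of [1] can be improved. Its term $\epsilon\sigma_\mu d\ln(N/\delta)$ can be reduced to $\epsilon\sigma_\mu\ln(1/\epsilon)$, and no further. The attack terms need no dependence on $d$. On the other hand, $b/s\ge1/\sqrt n$. So for every $\sigma_\mu>0$, however small, the attack term $\sigma\epsilon/\sqrt n$ of the benchmark is unattainable as $\epsilon\sqrt n\to0$.

## 5 Implementation

The lower bounds apply to the whole training procedure. For the loss $\frac12\|\mathbf w-\mathbf z\|^2$, an honest message is $\mathbf w$ minus the local mean of the data, and the optimal parameter is the global mean. Byzantine clients can answer in the same form with a false local mean. Any number of rounds then amounts to one aggregator. Theorem 1(1) even holds when clients upload their raw data, because its construction couples entire local datasets.

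For the upper bound, suppose that Assumption 2 holds at every $\mathbf w$ and that $F$ is $L$-smooth. Fix an $r$-net of the parameter space with $N_r$ points. The server broadcasts the net point nearest to $\mathbf w_t$ and runs $g_H$ with $\delta/N_r$ in place of $\delta$. By a union bound, with probability at least $1-\delta$, every gradient error is at most $\Delta$, the resulting bound of Theorem 4 plus $Lr$. If $F$ is $\mu$-strongly convex, Lemma 1 of [1] gives, for projected gradient descent with step size $\eta\le1/L$,

$$
\|\mathbf w_t-\mathbf w^*\|\le(1-\eta\mu/2)^t\|\mathbf w_0-\mathbf w^*\|+2\Delta/\mu .
$$

Both $g_H$ and $g_{\rm med}$ use exponentially many directions. They show that the lower bounds are tight, and we do not claim that they are efficient in high dimension.

## 6 Comparison with Related Work

Table 1 compares guarantees by the knowledge that they require.

| Aggregator | Must be told | Error beyond the sampling term |
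|---|---|---|
| Median [2] | nothing | $\sigma\epsilon/\sqrt n+\sigma/n$ |
| Trimmed mean [2] | $\bar\epsilon\ge\epsilon$ | $\sigma\bar\epsilon/\sqrt n$ |
| Huber loss [1] | $\bar\sigma\ge\sigma$ | $\bar\sigma\epsilon/\sqrt n$ |
| $g_H$ | $\bar\sigma\ge\sigma$ | $\sigma\epsilon/\sqrt n+\bar\sigma\epsilon/n$ |

*Table 1: I.i.d data with $d=1$, omitting logarithms. The first and last rows are matched by our lower bounds.*

The closest earlier result is due to Jain, Orlitsky and Ravindrakumar [3]. For single observations with bounded variance, they show that one can adapt to the corruption level, but not to the corruption level and an arbitrary variance together. Devroye et al. [4] prove a related obstruction for adapting to the confidence level. Our first two hard pairs are batch versions of the rare-jump examples in these papers. What is new is the size of the obstruction for local averages, the fourth hard pair, and the upper bound showing that there is no further obstruction.

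The reduction to total variation is standard [5], and selecting the smallest feasible level follows Lepskii [6] and [3]. The Berry–Esseen analysis of the median comes from Yin et al. [2] and Minsker [7]. We adapt it so that no bound on skewness is needed. Lemma 3 uses Lindeberg's replacement method.

For $n=1$ and known $\epsilon$, optimal rates are given by Lugosi and Mendelson [8]. De Juan and Mazuelas [9] use asymmetry to prove lower bounds for median-of-means, while ours apply to all aggregators. Ng, Berrett and Yu [10] find rates for contaminated batches up to polylogarithmic factors, under a known moment bound. Aliakbarpour et al. [11] treat heterogeneous batches with a known covariance bound and worst-case mean shifts. In their model the shifts themselves prevent consistency, so the tradeoff studied here does not arise.

## 7 Conclusion

We have determined the optimal tradeoff between consistency and robustness in the model of [1], for balanced data and $\epsilon\le1/4$. A consistent aggregator can do without $\epsilon$, and it can learn the spread of the messages, but it needs a prior bound on $\sigma/n+\sigma_\mu$. We leave open the exact rate for a given unbalanced allocation, and how much of the adaptivity of $g_H$ is available in linear time.

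## Appendix A. Common Lemmas

We use four standard facts.

- A $\tau$-sub-exponential scalar $U$ has $\mathbb EU=0$, $\mathbb EU^2\le\tau^2$ and $\Pr(|U|>x)\le4e^{-x/\tau}$. Hence $\mathbb EU^6\lesssim\tau^6$, and $\mathbb E|U|\mathbf 1_E\lesssim\tau q\ln(e+1/q)$ for any event $E$ of probability $q$.

- Under Assumption 2, let $Y=v^T(G_i-\theta)$ for a unit vector $v$, and let $b=\sigma/n+\sigma_\mu$. Then $\mathbb Ee^{\lambda Y}\le e^{s^2\lambda^2/2}$ for $|\lambda|\le1/b$. Hence $\mathbb EY^2\le s^2$, and
$$
\Pr(|Y|>t)\le2\exp\big(-\tfrac12\min\{t^2/s^2,\ t/b\}\big).\tag{6}
$$

- (Berry–Esseen.) Let $S$ be a sum of $n$ independent copies of a centered variable $U$, with $V=\mathbb ES^2>0$. The distribution functions of $S$ and $\mathcal N(0,V)$ differ by at most $n\mathbb E|U|^3/V^{3/2}$.

- In a Gaussian location model, the sample mean is minimax for each loss $\mathbf 1\{\|\cdot\|>r\}$, by Anderson's lemma. Taking $\mu_i\sim\mathcal N(\theta,\sigma_\mu^2I)$ and $P_i=\mathcal N(\mu_i,\sigma^2I)$ gives
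$$
\operatorname{Err}(g;\mathcal P(\sigma,\sigma_\mu),0)\gtrsim s\sqrt\zeta,\qquad \operatorname{Err}(g;\mathcal P_{\rm iid}(\sigma),0)\gtrsim\sigma\sqrt{p/N}.\tag{7}
$$

Call two instances $P,\bar P$, with means $\theta,\bar\theta$, *close* if their laws of $G_i$ are within $\epsilon/10$ in total variation.

**Lemma 1.** *If $P$ and $\bar P$ are close, then $\operatorname{Err}(g;\{P\},\epsilon)+\operatorname{Err}(g;\{\bar P\},0)\ge\|\theta-\bar\theta\|$ for every $g$.*

**Lemma 2.** *Let $\epsilon>0$, and let $D$ be any of*

$$
D_1=\frac{\epsilon\tau}{20}\ln\frac{10n}\epsilon,\quad D_2=\frac{\epsilon\nu}{20}\ln\frac{10}\epsilon,\quad D_3=\frac{\epsilon s}{10},\quad D_4=c\,\epsilon s\sqrt{\ln\Big(e+\frac\gamma\epsilon\Big)}.
$$

*There are close one-dimensional instances $P\in\mathcal P(\sigma,\sigma_\mu)$ and $\bar P\in\mathcal P(\bar\sigma,\bar\sigma_\mu)$ with $\bar\theta-\theta\ge D$. For $D_1$ and $D_2$ we may take $P\in\mathcal P_{\rm iid}(0)$, and for $D_1$ also $\bar P\in\mathcal P_{\rm iid}(\bar\sigma)$.*

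These instances are embedded in $\mathbb R^d$ along the first coordinate axis.

**Lemma 3.** *For every instance in $\mathcal P(\bar\sigma,\bar\sigma_\mu)$, every unit vector $v$ and every $T>0$, the variable $Y=v^T(G_i-\theta)$ satisfies*

$$
|\mathbb E\psi_T(Y)|\lesssim H\big(T,\Pr(|Y|>T/16)\big).
$$

**Lemma 4.** *Under Assumption 2, with probability at least $1-\delta/2$, every $\frac14$-attack leaves*

$$
\|g_{\rm med}-\theta\|\lesssim s(1+\sqrt\zeta)+b\zeta .
$$

### A.1 Proof of Lemma 1

Given $G_i$ drawn under $P$, the adversary draws $\bar G_i$ with the law under $\bar P$, using a maximal coupling independently for each client. It replaces every $G_i$ by $\bar G_i$ if this changes at most $\epsilon m$ vectors, and otherwise does nothing. By Markov's inequality, the replacement happens with probability at least $0.9$.

Run $g$ with the same internal randomness on the attacked vectors and on $(\bar G_i)$. With probability at least $0.9-2\delta>0$, the inputs coincide and both error bounds hold. The triangle inequality completes the proof. ∎

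### A.2 Proof of Lemma 2

**First pair.** Under $P$, all samples are zero. Let $q=\epsilon/(10n)$ and $x=(\bar\sigma/2)\ln(1/q)$. Under $\bar P$, each sample independently equals $x$ with probability $q$, and is zero otherwise. The local datasets differ with probability at most $nq=\epsilon/10$, and $\bar\theta=qx=D_1$. For $|\lambda|\le1/\bar\sigma$,

$$
\ln\mathbb Ee^{\lambda(Z-\bar\theta)}\le q(e^{\lambda x}-1-\lambda x)\le\frac{\lambda^2}2qx^2e^{|\lambda|x}\le\frac{\lambda^2\bar\sigma^2}2\cdot\frac{\sqrt q\ln^2(1/q)}4\le\frac{\lambda^2\bar\sigma^2}2 .
$$

**Second pair.** Apply the same construction to $\mu_i$, with $1$ and $\nu$ in place of $n$ and $\bar\sigma$, and let $Z_{ij}=\mu_i$.

**Third pair.** Take two of the Gaussian instances used for (7), with means $D_3$ apart. The variance of $G_i$ is at least $s^2/2$, so the total variation distance is at most $\epsilon/10$.

**Fourth pair.** Let $\varphi_V$ be the density of $\mathcal N(0,V)$. Primes denote derivatives in the space variable. The key step is that Gaussians of bounded variance can be combined, with signs, into a bump of width $\sqrt k$.

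**Lemma 5.** *Let $V$ be uniform on $[2,4]$. For each integer $k\ge1$ there is a step function $h$ such that*

$$
\mathbb Eh(V)=1,\qquad |h|\le8\cdot9^k,\qquad \big\|\mathbb E[h(V)\varphi_V']\big\|_1\le2/\sqrt k .
$$

*Proof.* Put $z=e^{-x^2/(4k)}$ and

$$
f(x)=\sum_{i=k}^{2k}\binom{2k}iz^i(1-z)^{2k-i}=\sum_{j=k}^{2k}c_jz^j,\qquad\text{so that}\qquad\sum_j|c_j|\le9^k .
$$

This is a binomial tail probability. Thus $f$ is even and decreases from $1$ to $0$ on $[0,\infty)$, which gives $\|f'\|_1=2$. For $|x|\le\sqrt k$ we have $z>1/2$ and $f(x)\ge1/2$. Hence $I=\int f\ge\sqrt k$.

Now $z^j=\sqrt{2\pi V_j}\,\varphi_{V_j}(x)$ with $V_j=2k/j\in[1,2]$. Therefore $f/I=\sum_ja_j\varphi_{V_j}$, where $\sum_ja_j=1$ and $\sum_j|a_j|\le4\cdot9^k$. Take $h=2\sum_ja_j\mathbf 1_{[V_j+1,V_j+2]}$. Then

$$
\mathbb E[h(V)\varphi_V]=(f/I)*\int_1^2\varphi_r\,dr .
$$

Convolution with a probability density does not increase the $L^1$ norm of the derivative. ∎

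If $\sigma_\mu\ge\sigma/\sqrt n$, then $s\le2\nu$ and the second pair already gives $D_4$. If $\gamma/\epsilon<e^6$, the third pair gives it. Assume that neither holds, and rescale so that $\sigma^2=9n$. Then $3\le s\le6$, and (5) implies $\max\{\nu,\kappa(s)\}\ge\gamma$.

For a small absolute constant $c_1$, set

$$
k=\Big\lfloor\frac16\ln\frac\gamma\epsilon\Big\rfloor,\qquad \omega=c_1\sqrt{\gamma\epsilon},\qquad a=\frac{c_1}{100}\,\epsilon\sqrt k .
$$

Take $h$ from Lemma 5, and write $h_*=8\cdot9^k$. Since $\sqrt k\,9^k\le e^{3k}\le\sqrt{\gamma/\epsilon}$, we have

$$
ah_*\le0.08\,\omega,\qquad \omega\le\gamma,\qquad \omega^2\le c_1^2\epsilon .\tag{8}
$$

In both instances, each client draws $V$ uniformly from $[2,4]$. Under $P$, its samples follow $\mathcal N(0,nV)$. Thus $P\in\mathcal P(\sigma,0)$, $\theta=0$, and $G_i$ has density $\mathbb E\varphi_V$. We construct $\bar P$ with mean $a$ such that $G_i$ has density

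$$
\mathbb E\varphi_V-a\,\mathbb E[h(V)\varphi_V']+O(\omega^2)\quad\text{in }L^1.\tag{9}
$$

By Lemma 5 and (8), the instances are then close for small $c_1$. Also $a\ge D_4$ for small $c$.

*Case 1: $\nu\ge\gamma$.* Let the samples follow $\mathcal N(ah(V),nV)$. Then $|\mu_i-a|\le2ah_*\le\nu/2$, so Hoeffding's lemma gives Assumption 2(a). Taylor's formula for $\varphi_V(\cdot-ah(V))$ gives (9).

*Case 2: $\kappa(s)\ge\gamma$.* Now all clients will have mean exactly $a$. Put

$$
R(V)=\int_2^V(h(r)-1)\,dr,\qquad \beta=\beta(V)=-\frac{3aR(V)}\omega .
$$

Then $R(2)=R(4)=0$, and $|\beta|\le12ah_*/\omega\le1$. Let $J$ be a centered compound Poisson variable with jumps $\pm\omega$ at rates $(1\pm\beta)/(2n\omega^2)$. Each sample is the independent sum

$$
a+\mathcal N\big(0,n(V-1)\big)+nJ .
$$

For $|\lambda|\le1/\bar\sigma$, its centered log moment generating function is at most $\frac{\lambda^2}2(3n+ne^{\omega/\tau})$. Since $\omega\le\kappa(s)$, $s\ge3$ and $9n\le\bar\sigma^2$,

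$$
3n+ne^{\omega/\tau}\le3n+n\Big(e+\frac{n\tau^2}{s^2}\Big)\le6n+\frac{\bar\sigma^2}9\le\bar\sigma^2 .
$$

Hence $\bar P\in\mathcal P(\bar\sigma,0)$.

To find the law of $G_i$, define

$$
\mathcal Af=\frac{1+\beta}{2\omega^2}\big(f(\cdot-\omega)-f\big)+\frac{1-\beta}{2\omega^2}\big(f(\cdot+\omega)-f\big)+\frac\beta\omega f',\qquad \mathcal Df=\mathcal Af-\tfrac12f''.
$$

The operator $e^{r\mathcal A}$ is convolution with a centered compound Poisson law, so it is a contraction on $L^1$. Given $V$, the density of $G_i-a$ is $e^{\mathcal A}\varphi_{V-1}$. Taylor's formula gives

$$
\|\mathcal Df\|_1\lesssim\omega\|f'''\|_1,\qquad \Big\|\mathcal Df+\frac{\beta\omega}6f'''\Big\|_1\lesssim\omega^2\|f''''\|_1 .
$$

Consider the path $r\mapsto e^{r\mathcal A}\varphi_{V-r}$ on $[0,1]$. Since $\partial_V\varphi_V=\frac12\varphi_V''$, its derivative at $0$ is $\mathcal D\varphi_V$. Its second derivative is $e^{r\mathcal A}\mathcal D^2\varphi_{V-r}$, whose $L^1$ norm is $O(\omega^2)$ because $V-r\ge1$. After the shift by $a\le\omega$, the conditional density of $G_i$ is therefore

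$$
\varphi_V-a\varphi_V'-\frac{\beta\omega}6\varphi_V'''+O(\omega^2)=\varphi_V-a\varphi_V'+aR(V)\,\partial_V\varphi_V'+O(\omega^2).
$$

Integration by parts in $V$ gives $\mathbb E[R(V)\partial_V\varphi_V']=-\mathbb E[(h(V)-1)\varphi_V']$. This proves (9).

Finally, suppose that $\sigma_\mu>0$. In both instances, add $t(V-2)$ to all samples, with $t>0$ small. The global means are unchanged, Assumption 2 still holds, and the laws of $G_i$ move by $O(t)$. Since $h$ takes finitely many values, $\mu_i$ now determines $V$, and hence $P_i$, as required in [1]. The first three pairs already have this property. ∎

### A.3 Proof of Lemma 3

Let $C_0$ be a large constant and $c_0=\min\{1/C_0,1/16\}$. If $T<C_0\tau\ln(en)$ or $T<\nu$, then $H\ge T/e$ and the claim is trivial. So assume neither. In particular, $\kappa(T)\le2T/C_0$.

Write $Y=A+S$, where $A=v^T(\mu_i-\theta)$, $S=\sum_jU_j$ and $U_j=v^T(Z_{ij}-\mu_i)/n$. Put $q=\Pr(|Y|>T/16)$.

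The function $y-\psi_T(y)$ is $1$-Lipschitz and vanishes on $[-T,T]$. Since $Y$ and $S$ are centered,

$$
|\mathbb E\psi_T(Y)-\mathbb E\psi_T(S)|\le\mathbb E|A|\big(\mathbf 1_{|Y|>T/2}+\mathbf 1_{|A|>T/2}\big)\lesssim\nu q\ln\Big(e+\frac1q\Big)+Te^{-T/(4\nu)}.\tag{10}
$$

If $\tau=0$, then $S=0$ and we are done. Otherwise, condition on $P_i$. The $U_j$ are i.i.d and $\tau$-sub-exponential. Let $V=\mathbb ES^2$. For any $t>0$, split at $|U_1|=2\kappa(t)$ and apply Cauchy–Schwarz to the upper part. This gives

$$
n\mathbb E|U_1|^3\lesssim\kappa(t)V+n\tau^3e^{-\kappa(t)/\tau}\le\kappa(t)(V+t^2).\tag{11}
$$

We claim that, conditionally on $P_i$,

$$
|\mathbb E\psi_T(S)|\lesssim\kappa(T)\Pr(|S|>T/8)+Tne^{-T/(4\tau)}.\tag{12}
$$

**Case 1: $V>T^2/128$.** By Berry–Esseen and (11), the distribution functions of $S$ and $\mathcal N(0,V)$ differ by $O(\kappa(T)/T)$. The function $\psi_T$ is odd and has total variation at most $4T$, so $|\mathbb E\psi_T(S)|\lesssim\kappa(T)$. For large $C_0$ we also have

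$$
\Pr(|S|>T/8)\ge\Pr(|\mathcal N(0,1)|>\sqrt2)-O(1/C_0)\ge0.1 .
$$

This proves (12).

**Case 2: $V\le T^2/128$.** Let $W_j=\sum_{l<j}U_l-\sum_{l>j}U_l$, which is independent of $U_j$. Telescoping gives

$$
2\psi_T(S)=\psi_T(S)-\psi_T(-S)=\sum_j\big(\psi_T(W_j+U_j)-\psi_T(W_j-U_j)\big).
$$

Expand each summand around $W_j$. The even terms cancel, and the linear term has mean zero. Moreover, $|\psi_T'''|\lesssim T^{-2}$, and $\psi_T'''$ vanishes on $[-T,T]$. Hence

$$
|\mathbb E\psi_T(S)|\lesssim T^{-2}\sum_j\Big(\mathbb E|U_j|^3\Pr(|W_j|>T/2)+\mathbb E|U_j|^3\mathbf 1_{|U_j|>T/2}\Big).
$$

Let $S'$ be the sum of any fixed subset of the $U_l$. Chebyshev's inequality gives $\Pr(|S-S'|\le T/8)\ge1/2$. By independence, $\Pr(|S'|>T/4)\le2\Pr(|S|>T/8)$. Therefore $\Pr(|W_j|>T/2)\le4\Pr(|S|>T/8)$. Now (12) follows from (11) and from $\mathbb E|U_j|^3\mathbf 1_{|U_j|>T/2}\lesssim\tau^3e^{-T/(4\tau)}$.

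Average (12) over $P_i$, and use $\Pr(|S|>T/8)\le q+4e^{-T/(16\nu)}$ and $\kappa(T)\le T$. Together with (10), this proves the lemma. ∎

### A.4 Proof of Lemma 4

Let $x=C(1+\zeta)$ and $t=C(s\sqrt x+bx)$. By (6), $\Pr(|Y|>t)\le e^{-x}$. If the attacked median in direction $v$ is farther than $t$ from $v^T\theta$, then at least $m/4$ of the unattacked projections are too. This has probability at most $2^me^{-xm/4}$. A union bound over $\mathcal V$ makes the total at most $\delta/2$. On the complementary event, the definition of $g_{\rm med}$ gives $\|g_{\rm med}-\theta\|\le4t$. Since $b\le s$, this is the claimed bound. ∎

## Appendix B. Proof of Theorem 1

**Part (1).** Apply Lemma 1 to the first pair of Lemma 2.

**Part (2).** Take $\bar\sigma=\sigma$, so that $\tau=\sigma/n$ and $s=\sigma/\sqrt n$. Put

$$
t=C\tau\ln(en)+10s(\epsilon+C\sqrt\zeta).
$$

If $t>s$, the claim follows from Lemma 4 and $p\le N$. Otherwise, fix $v$ and let $V=\mathbb EY^2\le s^2$. If $V\le t^2/4$, then $\Pr(Y\le t)\ge3/4$. If $V>t^2/4$, Berry–Esseen and (11) give

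$$
\Pr(Y\le t)\ge\frac12+\frac t{5\sqrt V}-O\Big(\frac{\kappa(t)}{\sqrt V}\Big)\ge\frac12+\frac t{10s},
$$

because $\kappa(t)\le2t/C$. In both cases, $\Pr(Y\le t)\ge\frac12+\epsilon+C\sqrt\zeta$.

By Hoeffding's inequality, with probability at least $1-\delta$, more than $(\frac12+\epsilon)m$ of the values $v^T(G_i-\theta)$ are at most $t$, for every $v\in\mathcal V$. Since $\mathcal V$ is symmetric, every attacked median is within $t$ of $v^T\theta$. Hence the error is at most $4t$.

**Part (3).** By (7), $\Lambda(K)\gtrsim1$, which gives the lower bound when $K'<1$. If $K'\ge1$, apply part (1) with $\epsilon=1/4$, $\sigma=1$ and $\bar\sigma=K'$. Since $K'\sqrt{p/N}\le1/\sqrt n$, we get $\Lambda(K)/\sqrt n\gtrsim K'\ln(en)/n$.

Part (2) gives $\Lambda(K)\lesssim1+\sqrt{m/p}\,\ln(en)/\sqrt n$, which settles the case $K\ge\sqrt{m/p}$. Otherwise $\zeta\le1$, and we apply Theorem 4 with $\bar\sigma=K$ and $\bar\sigma_\mu=0$. An attack with $\epsilon<1/m$ changes nothing, so we may assume $\epsilon=0$ or $\epsilon\ge1/m$. The error is then at most

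$$
C\ln(eN)\,(\epsilon+\sqrt\zeta)\Big(\frac\sigma{\sqrt n}+\frac Kn\Big).
$$

Since $\sigma\ge1$, this proves the upper bound in (4). ∎

## Appendix C. Proof of Theorem 2

Take $\bar\sigma=\sigma$ and $\bar\sigma_\mu=\sigma_\mu=0$, so that $\gamma\ge1/\sqrt n$. By Lemma 2, there are close instances $P,\bar P$ whose gap $\bar\theta-\theta$ has at least the claimed order. In each instance all client distributions share the same mean. So giving any one of these distributions to all clients yields a member of $\mathcal P_{\rm iid}(\sigma)$ with that mean.

All messages will lie on the first coordinate axis. The projection of $g_\ell$ on this axis is again a minimizer, so we may assume $d=1$. Let $x_0=(\theta+\bar\theta)/2$. Let $\xi$ be an odd, nondecreasing subgradient of $y\mapsto\ell(|y|)$. By convexity, if $\sum_i\xi(X_i-x_0)>0$, then every minimizer is at least $x_0$.

If $\xi$ is unbounded, one Byzantine client can force this inequality. Otherwise, normalize so that $\sup|\xi|=1$. The expectations of $\xi(G_i-x_0)$ under $P$ and $\bar P$ differ by at most $\epsilon/5$. Hence the first is at least $-\epsilon/10$, or the second is at most $\epsilon/10$. The two cases are symmetric, and we treat the first.

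Some client distribution in $P$ satisfies $\mathbb E\xi(G_i-x_0)\ge-\epsilon/10$. Give this distribution to all clients. Let $\lfloor\epsilon m\rfloor\ge\epsilon m/2$ fixed clients send a value $x$ with $\xi(x-x_0)\ge1/2$. Then $\sum_i\xi(X_i-x_0)$ has mean at least $0.15\,\epsilon m$. By Hoeffding's inequality, it is positive with probability at least $1/2$ when $m\ge C/\epsilon^2$. On this event, $g_\ell-\theta\ge(\bar\theta-\theta)/2$. ∎

## Appendix D. Proof of Theorem 3

We have $\max\{D_1,D_2,D_4\}\gtrsim\epsilon T_*(\epsilon)$. Apply Lemma 1 to the corresponding pair of Lemma 2. ∎

## Appendix E. Proof of Theorem 4

We choose the constants in this order: $C_1$ large, then $C_2$ large, then $\alpha_0$ small. Note that $H(T,q)$ is nondecreasing in $q$ and $H(T,q)/q$ is nonincreasing. Hence $H(T,\cdot)$ is subadditive, and $H(T,Cq)\le CH(T,q)$ for $C\ge1$.

If $\zeta>\alpha_0$, then $g_H=g_{\rm med}$ and Lemma 4 gives the result. So assume $\zeta\le\alpha_0$, and put $\alpha=\max\{\epsilon,\zeta\}$. Since $\zeta T_*(\zeta)\lesssim\zeta T_0(\zeta)+s\sqrt\zeta$, it suffices to prove

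$$
\|g_H-\theta\|\lesssim\alpha T_*(\alpha)+s\sqrt\zeta .\tag{13}
$$

**Step 1: the true mean is plausible.** Let $Y_i=v^T(G_i-\theta)$. Let $M_1^\circ,M_2^\circ,Q^\circ$ be the three statistics computed from the $Y_i$ in place of the $r_i$. By Bernstein's inequality, with probability at least $1-\delta/2$, for all $v\in\mathcal V$ and $T\in\mathcal T$,

$$
\begin{aligned}
|M_1^\circ-\mathbb E\psi_T(Y)|&\lesssim\sqrt{\zeta\,\mathbb E\psi_T(Y)^2}+\zeta T,\\
M_2^\circ+\zeta T^2&\asymp\mathbb E\psi_T(Y)^2+\zeta T^2,\\
Q^\circ+\zeta&\asymp\Pr(|Y|>T/16)+\zeta .
\end{aligned}\tag{14}
$$

The union bound is valid because $\ln(|\mathcal V||\mathcal T|/\delta)\lesssim p$. We work on this event and on the event of Lemma 4.

An attack changes the three statistics by at most $4\epsilon T$, $4\epsilon T^2$ and $\epsilon$, respectively. So at $u=\theta$ we have $\Pr(|Y|>T/16)\lesssim Q+\alpha$ and $\mathbb E\psi_T(Y)^2\lesssim M_2+\alpha T^2$. By Lemma 3 and (14), $\theta$ is $\alpha$-plausible when $C_1$ is large.

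**Step 2: choice of a threshold.** Let $T$ be the smallest element of $\mathcal T$ that is at least $C_2T_*(\alpha)$. It exists because $T_*(\alpha)\lesssim N(\tau+\nu)$ and $N\ge1/\alpha_0$. Moreover, $T\le2C_2T_*(\alpha)$ and $T/2\in\mathcal T$.

Fix $v$, and let $q_*=\Pr(|Y|>T/32)$. For large $C_2$, (6) gives $q_*\le2(e+\gamma/\alpha)^{-2}$. We also have

$$
\kappa(T)+\nu\le\gamma T .
$$

Indeed, if $\gamma=1$, the left side is at most $T_0(\alpha)\le T$. Otherwise it is at most $\kappa(s)+\nu=\gamma s\le\gamma T$.

It follows that the first two terms of $H(T,q_*)$ total at most $C\gamma T/(e+\gamma/\alpha)\le C\alpha T$. The first two terms of $H(T,\alpha)$ total at most $\alpha T_0(\alpha)$. The last term of (2) is at most $2e^{1-c_0C_2}\alpha T$. Using also $\kappa(T)+\nu\le T_0(\alpha)\le T/C_2$, we obtain

$$
H(T,q_*+\alpha)\lesssim\alpha T,\qquad H(T,2)\lesssim T/C_2 .\tag{15}
$$

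For large $C_2$ and small $\alpha_0$, two facts follow.

(a) At this $T$, the right side of (3) is at most $T/200$, for every $u$ and every level up to $\alpha_0$. This uses (15) and $M_2\le4T^2$.

(b) The fraction of indices with $|Y_i|>T/32$ is at most $C(q_*+\zeta)\le1/16$. This uses (14) at $T/2$ and Chebyshev's bound $q_*\le(32/C_2)^2$.

**Step 3: the case $\alpha>\alpha_0$.** If the output is $g_{\rm med}$, Lemma 4 gives (13). Otherwise, let $\Delta=v^T(\theta-g_H)$, so that honest clients have residuals $Y_i+\Delta$. If $\Delta\ge3T$, then by (b) at least a fraction $11/16$ of all residuals exceed $2T$. This forces $M_1\ge3T/8$, contradicting (a). Hence $\|g_H-\theta\|\le6T$, which gives (13).

**Step 4: the case $\alpha\le\alpha_0$.** Some level lies in $[\alpha,2\alpha)$, and plausibility is preserved when the level increases. By Step 1, the output is plausible at a level at most $\min\{2\alpha,\alpha_0\}$.

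Suppose that $\Delta=v^T(\theta-g_H)>0$. The function $\psi_T$ is nondecreasing and has slope $1$ on $[-T,T]$. So by (b), the statistic at $u=g_H$ satisfies

$$
M_1\ge M_1^\circ+\tfrac{15}{16}\min\{\Delta,T/2\}-4\epsilon T .\tag{16}
$$

By Lemma 3, (14), (15) and $\mathbb E\psi_T(Y)^2\le s^2$,

$$
|M_1^\circ|\lesssim\alpha T+s\sqrt\zeta\lesssim\sqrt{\alpha_0}\,T .
$$

For small $\alpha_0$, (a) and (16) therefore imply $\Delta\le T/32$. With this preliminary bound, (b) and (14) give, at $u=g_H$,

$$
Q\lesssim q_*+\alpha,\qquad M_2\le2M_2^\circ+2\Delta^2+4\epsilon T^2\lesssim s^2+\Delta^2+\alpha T^2 .
$$

Substituting these into (3), and using (15) and (16), we find

$$
\Delta\lesssim\alpha T+s\sqrt\zeta+\Delta\sqrt\zeta .
$$

The last term is absorbed because $\zeta\le\alpha_0$. Maximizing over $v\in\mathcal V$ proves (13). ∎

## Appendix F. Proof of Corollary 1

Take $\bar\sigma=\sigma$ and $\bar\sigma_\mu=\sigma_\mu$. Then $\kappa(s)\asymp\tau$, $\gamma\asymp b/s$ and $\tau\ln(en)\lesssim s$. Hence $\epsilon T_*(\epsilon)$ has the order of the first two terms of the corollary. An $\epsilon$-attack may leave the data unchanged, so Theorem 3 and (7) give the lower bound.

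For the upper bound, note that $\zeta\le s^2/b^2\le n$. Thus $\zeta\tau\ln(e+n/\zeta)\lesssim\tau\sqrt{n\zeta}\le s\sqrt\zeta$. Also $\zeta\nu\ln(e+1/\zeta)\lesssim\nu(\sqrt\zeta+\zeta)\lesssim s\sqrt\zeta$. So $\zeta T_0(\zeta)\lesssim s\sqrt\zeta$, and Theorem 4 completes the proof. ∎
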